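# Global Convergence of SIGReg with Anisotropic Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

SIGReg fits $N$ embeddings to a Gaussian target through one-dimensional projections. Its finite-direction guarantees concern embeddings that already fit the sampled projections, and do not say where optimization ends. We prove that, for anisotropic targets with no dominant eigenvalue, every second-order stationary point of the loss is within a dimension-free factor of the global minimum. Every such point also recovers the target covariance at the rate of an independent sample. This holds for $N$ up to the cube of the effective rank at any condition number, and up to any fixed power of the dimension at bounded condition number. Consequently, stochastic gradient descent with small weight decay converges globally with one fresh direction per step and no injected noise. We also show that dividing the frequency weight by $t^2$ removes every spectral restriction and, with a preconditioned step, gives an explicit direction budget in terms of the spectrum.

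## 1 Introduction

LeJEPA regularizes embeddings toward $\mathcal N(0,I_K)$ by comparing characteristic functions along random directions (Balestriero & LeCun, 2025). Raza (2026) extends its interpolation guarantee to $\mathcal N(0,\Sigma)$, with a sufficient direction count that is exponential in $K$. That work leaves stochastic optimization to experiment. The gap is more basic than a direction count. The loss is nonconvex in the embeddings, so even infinitely many directions might leave descent in a poor local minimum.

We rule out such minima for a wide class of anisotropic targets. The proof tests the stationarity conditions against a Stein operator of the target. The usual Ornstein–Uhlenbeck operator has the wrong sign at low frequencies, and rotations cannot compensate because they do not preserve the target. We construct an operator with quartic coefficients whose action on the SIGReg kernel is a negative sum of squares, up to terms controlled by the effective rank.

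Section 3 gives this landscape theorem. Section 4 deduces global convergence with any number of fresh directions, and polynomial-time convergence with a fixed set of directions whose size is nearly linear in $K$ at given accuracy. Section 5 treats arbitrary spectra by changing the frequency weight.

## 2 Background and related work

### 2.1 SIGReg as a kernel discrepancy

Let $\Sigma\succ0$ with $\operatorname{tr}\Sigma=K$, and let $\rho>0$. For embeddings $Z=(z_n)_{n\le N}$ and a unit vector $a$, set

$$
D_a(t)=\frac1N\sum_n e^{ita^\top z_n}-e^{-t^2a^\top\Sigma a/2},\qquad
\ell(a;Z)=N\int_{\mathbb R}|D_a(t)|^2e^{-\rho^2t^2}dt .
$$

The SIGReg loss is $\mathcal L=\mathbb E_a\ell(a;Z)$, with $a$ uniform on $\mathbb S^{K-1}$. We rescale by

$$
x_n=\frac{z_n}{\rho\sqrt{2K}},\qquad S=\frac{\Sigma}{2\rho^2K},\qquad s_0=\operatorname{tr}S=\frac1{2\rho^2}.
$$

Let $P=N^{-1}\sum_n\delta_{x_n}$, $Q=\mathcal N(0,S)$ and $\mu=P-Q$. With $B=Ka_1^2/2$, define

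$$
k(x,y)=\mathbb E_ae^{-K(a^\top(x-y))^2/2}=\phi(|x-y|^2),\qquad \phi(u)=\mathbb E\,e^{-Bu}.
$$

For a signed measure $\nu$, write $\|\nu\|^2=\iint k\,d\nu\,d\nu$. Integrating over frequency gives

$$
\mathcal L=(\sqrt\pi/\rho)\,NL,\qquad L:=\|\mu\|^2 .
$$

An independent sample from the target has $\mathbb EL\le1/N$. This kernel also underlies the Cramer–Wold distance of Knop et al. (2020).

### 2.2 Stable configurations

We allow weight decay $\omega\in[0,1]$ and set $F(X)=\frac N2L+\omega\sum_n|x_n|^2$. In terms of the witness function $f=\int k(\cdot,y)\,d\mu(y)$, the derivatives in the $n$th embedding are

$$
\nabla_nF=\nabla f(x_n)+2\omega x_n,\qquad
\nabla_n^2F=\nabla^2f(x_n)+(N^{-1}+2\omega)I. \tag{1}
$$

A configuration is **$\omega$-stable** if $|\nabla_nF|\le\omega/4$ and $\nabla_n^2F\succeq-(\omega/4)I$ for every $n$. Every second-order stationary point of $\mathcal L$, and hence every local minimum, is $0$-stable.

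### 2.3 Landscapes and flows for distribution matching

Convergence results for smooth-kernel discrepancies impose conditions along the trajectory or modify the dynamics (Arbel et al., 2019; Kang et al., 2026; Tian et al., 2026). Alon et al. (2021) establish benign landscapes for certain parametric Gaussian models. The closest finite-particle result is that of Logarajah et al. (2026), who exclude poor local minima on the real line when the particle weights are also optimized. Our embeddings have equal weights and high dimension.

For sliced transport, Cozzi & Santambrogio (2025) and Thurin et al. (2026) obtain rates toward isotropic Gaussian targets. Our test operator follows the generator form of Stein's method (Barbour, 1990). Section 5 combines flow interchange (Matthes et al., 2009) with the joint-law entropy method of Banerjee et al. (2024).

## 3 Stable configurations for anisotropic targets

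Let $\kappa$ be the condition number of $\Sigma$ and $r=K^2/\operatorname{tr}\Sigma^2$ its effective rank. For an integer $p\ge1$, define

$$
\delta_p=\kappa^{p-1}\frac{\lambda_{\max}(\Sigma)}K,\qquad \varepsilon_p=\delta_p^2\,r^{-2p}.
$$

We have $r\le K$ and $r^{-1}\le\delta_1\le r^{-1/2}$.

**Theorem 1 (Anisotropic Landscape Bound).** *There are $c,C>0$, depending only on $\rho$ and $p$, such that the following holds whenever $\delta_p\le c$. For every $N\geq 1$ and $\omega\in[0,1]$, every $\omega$-stable configuration satisfies*

$$
L+\frac1{K^2}\Big\|\frac1N\sum_nz_nz_n^\top-\Sigma\Big\|_F^2
\le C\Big(\frac1N+\omega+\varepsilon_p\Big). \tag{2}
$$

*If $N\varepsilon_p\le1$, then every configuration has $L\ge c/N$. In that range, every second-order stationary point of $\mathcal L$ is within a constant factor of its infimum.*

No bound on the embeddings is assumed. Three cases show the range of the theorem.

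- If $\lambda_{\max}\le cK$, then $p=1$ covers $N\le r^3$ at every condition number.
- If $\lambda_{\max}$ is bounded and $K$ is large, then $p=1$ covers $N$ up to order $K^4$, however small the other eigenvalues are.
- If $\kappa$ is bounded and $K$ is large, then a suitable $p$ covers any fixed power of $K$.

### 3.1 A Stein operator adapted to the kernel

Put $\sigma(x)=|x|^2-s_0$ and $\beta=1+2s_0$. Define the following functions of $\sigma$:

$$
v=\beta+4\sigma,\qquad \alpha=v+3\sigma^2/s_0,\qquad \gamma=-3\sigma/s_0 .
$$

Completing the square shows that $\alpha\ge1$. For smooth $g$, let

$$
\mathcal Ag=\operatorname{tr}(S\nabla V)-x^\top V,\qquad V=\alpha\nabla g+\gamma\,(x^\top\nabla g)\,x .
$$

Gaussian integration by parts gives $\int\mathcal Ag\,dQ=0$ when $g$ has bounded derivatives. Expanding,

$$
\mathcal Ag=\alpha\operatorname{tr}(S\nabla^2g)+\gamma\,x^\top S\nabla^2g\,x-v\,x^\top\nabla g
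+\big[(2\alpha'+\gamma)Sx+2\gamma'(x^\top Sx)x\big]^\top\nabla g. \tag{3}
$$

With $u=|x-y|^2$, we obtain $\mathcal A_xk(x,y)=A_0+A_1$, where

$$
A_0(x,y)=2|\phi'(u)|\,\big[v\,x^\top(x-y)-s_0\alpha\big].
$$

Each term of $A_1$ contains exactly one of the factors $x^\top Sx$, $x^\top Sy$, $y^\top Sy$.

**Proposition 2 (Sum-of-Squares Bound).** *If $\nu$ has total mass zero and finite moments, then*

$$
\iint A_0\,d\nu\,d\nu\le-\frac\beta2\|\nu\|^2
+\frac1K\iint\big[2(1+u-\beta)u\phi''-u\phi'+\phi\big]\,d\nu\,d\nu .
$$

*Proof.* Let $q=x^\top y$ and $U=1+u=\beta+\sigma(x)+\sigma(y)-2q$. Since $v|x|^2-s_0\alpha=\sigma^2+\beta\sigma$, direct expansion gives

$$
\tfrac12\big[A_0(x,y)+A_0(y,x)\big]=|\phi'|\,\big[U^2-\beta U-4q^2-2\sigma(x)\sigma(y)\big].
$$

The kernel $|\phi'|=\mathbb E\,Be^{-Bu}$ is positive semidefinite. By the Schur product theorem, the last two terms contribute nonpositively.

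The function $G(t)=e^{-t^2/2}$ satisfies $G''+tG'+G=0$. Averaging this over directions gives $U|\phi'|=\phi/2+2u\phi''/K$. Let $\Phi(u)=\int_0^u\phi$. One integration gives $U\phi=1+\Phi/2-2(u\phi'-\phi+1)/K$. Hence

$$
|\phi'|(U^2-\beta U)=\text{const}+\frac\Phi4-\frac\beta2\phi+\frac1K\big[2(U-\beta)u\phi''-u\phi'+\phi\big].
$$

The constant integrates to zero. Since $\Phi=\mathbb E[(1-e^{-Bu})/B]$ and $\nu$ has mass zero, $\iint\Phi\,d\nu\,d\nu\le0$. $\square$

### 3.2 Remainders and distant embeddings

The remainders carry a factor $1/K$ or $\|S\|_F=s_0r^{-1/2}$. To reach arbitrary polynomial accuracy, they must be small relative to the discrepancy itself.

**Lemma 3 (Polynomial Weights).** *Let $0<\theta<1$, and let $\Pi$ be a polynomial in $B,|x|^2,|y|^2,x^\top y$. For large $K$,*

$$
\Big|\mathbb E\iint\Pi\,e^{-B|x-y|^2}d\nu\,d\nu\Big|\le C\big(\|\nu\|^{2\theta}+e^{-K/10}\big),
$$

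*where $C$ depends only on $\theta$, $\Pi$ and bounds for finitely many moments of $|\nu|$. If $\Pi$ is multiplied by $x^\top Sx$, $x^\top Sy$ or $y^\top Sy$, the bound is multiplied by $\|S\|_F$.*

The coefficients of $\mathcal A$ are unbounded, so distant embeddings need a separate argument. Stability of the single farthest embedding controls all of them. Write

$$
\Lambda=L+N^{-1}+\omega+r^{-2p-2}.
$$

**Lemma 4 (Tail Bound).** *Under the hypothesis of Theorem 1, there is $R_0=R_0(\rho,p)$ such that every $\omega$-stable configuration satisfies $\int_{|x|>R_0}|x|^2\,dP\le C\sqrt\Lambda$.*

Appendix A.4 uses these results to show that the average of $\mathcal Af$ over the remaining embeddings is at most about $-L/4$. Stability makes the same average nearly nonnegative, apart from the indefinite second term in (3). Controlling that term is the only place where $\kappa$ enters.

## 4 Direction budgets under stochastic optimization

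For a batch of $M$ directions, let $\widehat F$ be $F$ with the spherical average replaced by the batch average.

### 4.1 Fresh directions

Draw IID batches of $M\ge1$ marginally uniform directions, with any dependence inside a batch. Consider

$$
X_{l+1}=X_l-\eta_l\nabla\widehat F_l(X_l),\qquad \eta_l=\eta_0(l+1)^{-s},
$$

where $3/4<s\le1$ and $0<\eta_0<1/(2K+2)$.

**Theorem 5 (One Direction Suffices).** *Suppose $\delta_p\le c$ and $\omega>0$. Let $X_0$ have a density and be independent of the batches. Almost surely, $X_l$ converges to a configuration satisfying (2). For $\omega=0$, the same holds on the event that the iterates are bounded.*

If $\omega=1/N$ and $N\varepsilon_p\le1$, the limit is optimal up to a constant factor for every $M$. Appendix A.5 gives the proof.

### 4.2 Fixed directions

**Theorem 6 (Finite-Direction Landscape).** *Suppose $\delta_p\le c$ and $\omega>0$. Draw $M\ge CK\omega^{-2}\log(K/\omega)$ IID uniform directions once. With probability at least $1-e^{-K}$, the following statements hold.*

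1. *Every configuration with $|\nabla_n\widehat F|\le\omega/8$ and $\nabla_n^2\widehat F\succeq-(\omega/8)I$ for all $n$ satisfies (2).*
2. *From any $X_0$, perturbed gradient descent on $\widehat F$ visits such a configuration within $\widetilde O(K\omega^{-4}\widehat F(X_0))$ steps, with high probability.*

The conclusion concerns the loss over the whole sphere, and it does not assume a good fit on the sampled directions. Appendix A.6 gives the proof.

### 4.3 Orthogonal frames

Raza (2026) observes that orthonormal frames lower the initial gradient variance without reliably lowering direction budgets. An exact identity is consistent with this. Every row of $\nabla_Z\ell(a;Z)$ is parallel to $a$, so the gradients within a frame are orthogonal. Expanding the second moment shows that, when $K$ divides $M$,

$$
\operatorname{Var}_{\rm IID}-\operatorname{Var}_{\rm frames}=\frac{K-1}M\|\nabla\mathcal L\|_F^2 .
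$$

The gain therefore vanishes at stationary points. The same calculation appears for orthogonal gradient estimators in Choromanski et al. (2018).

## 5 A frequency weight for every spectrum

Let $\tilde\ell$ be $\ell$ with the weight $t^{-2}e^{-\rho^2t^2}$. It is finite because $D_a(0)=0$. We continue to measure accuracy by the original loss $L$.

**Theorem 7 (Spectral Direction Budget).** *Let $K$, $N$, $\rho$ and the trace-normalized $\Sigma\succ0$ be arbitrary.*

1. *Every second-order stationary point of $\mathbb E_a\tilde\ell$ has $L\le1/(\rho^2N)$.*
2. *Draw the initial embeddings IID from $P_0$. At each step, draw one uniform direction $a$ and update*
$$
z_n\leftarrow z_n-\frac{\rho}{12\sqrt\pi}\,\frac{\Sigma\,\nabla_{z_n}\tilde\ell(a;Z)}{a^\top\Sigma a}.
$$
*Then*
$$
\frac1T\sum_{l<T}\mathbb E\,L(Z_l)\le\frac2N+\frac{9\,\mathrm{KL}(P_0\,\|\,\mathcal N(0,\Sigma))}T .
$$

For $P_0=\mathcal N(0,I)$, average loss $3/N$ is therefore reached once the total number of directions satisfies

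$$
T\ge\frac92N\sum_j\big(\lambda_j^{-1}-1+\log\lambda_j\big).
$$

This budget distinguishes spectra with equal condition numbers. Near isotropy it is proportional to $\operatorname{tr}(\Sigma-I)^2$, one of Raza's empirical predictors.

*Proof.* Put $y_n=a^\top z_n$, $\varsigma^2=a^\top\Sigma a$, $W=\sqrt\pi/\rho$ and $\mathcal O=\varsigma^2\Delta_y-y^\top\nabla_y$. We have

$$
\mathcal OD_a=-(\varsigma^2t^2+t\partial_t)D_a,\qquad |\nabla_yD_a|^2=t^2/N .
$$

Apply $\mathcal O$ to $|D_a|^2$ and integrate by parts in $t$. There is no boundary term at zero, because $|D_a|^2=O(t^2)$. This gives

$$
\mathcal O\tilde\ell=2\varsigma^2W-\tilde\ell-2(\rho^2+\varsigma^2)\ell. \tag{4}
$$

The average of the left side over $a$ is $\sum_n[\operatorname{tr}(\Sigma\nabla_{z_n}^2)-z_n^\top\nabla_{z_n}]\,\mathbb E_a\tilde\ell$. It is nonnegative at a second-order stationary point. Since $\mathbb E_a\varsigma^2=1$ and $\mathcal L=WNL$, part 1 follows.

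For part 2, the update maps $y$ to $y-\eta\nabla_y\tilde\ell$, with $\eta=1/(12W)$, and fixes each $z_n-y_n\Sigma a/\varsigma^2$. Cauchy–Schwarz gives $|\nabla_y\tilde\ell|^2\le4W\tilde\ell$. The Hessian is

$$
\partial_n\partial_m\tilde\ell=\int\Big[\frac2N\cos t(y_n-y_m)-2\delta_{nm}\operatorname{Re}\big(\overline{D_a}e^{ity_n}\big)\Big]e^{-\rho^2t^2}dt .
$$

Its operator norm is at most $6W$, and its squared Frobenius norm is at most $8W(W+\ell)$. In particular, the update is a diffeomorphism.

Condition on the directions, and consider the relative entropy of the joint law of $Z$ with respect to $\mathcal N(0,\Sigma)^{\otimes N}$. One step changes it by the expectation of

$$
-\log\det(I-\eta\nabla_y^2\tilde\ell)-\frac{\eta\,y^\top\nabla_y\tilde\ell}{\varsigma^2}+\frac{\eta^2|\nabla_y\tilde\ell|^2}{2\varsigma^2}.
$$

Use (4) and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The displayed quantity is at most

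$$
\frac\eta{\varsigma^2}\mathcal O\tilde\ell+8\eta^2W(W+\ell)+\frac{2\eta^2W\tilde\ell}{\varsigma^2}
\le\frac{4\eta}3(2W-\ell).
$$

Average over the directions and sum over the steps. The relative entropy starts at $N\,\mathrm{KL}(P_0\|\mathcal N(0,\Sigma))$ and stays nonnegative, which proves part 2. $\square$

## 6 Discussion and limitations

For the standard weight, Theorem 1 falls short of all spectra. It excludes a spike carrying a large fraction of the trace, and we do not know whether the term $\varepsilon_p$ is necessary. Its constants are not evaluated, so it does not predict a threshold at $K=64$ with 10% tolerance.

Theorem 7 has neither restriction, but it changes the weight, and its second part also preconditions the step. Its budget is an upper bound. All results use exact frequency integration and direct optimization of the embeddings. We do not analyze Adam, encoders or the prediction loss.

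## 7 Conclusion

When no eigenvalue dominates and $N$ lies in the range of Theorem 1, anisotropy creates no poor local minima for SIGReg. In that range, a single fresh direction per step is enough to reach the optimal order of error. After a change of frequency weight and a preconditioned step, sampling accuracy is reached for every Gaussian target within an explicit spectral budget.

## A Proofs

Constants depend only on $\rho$, $p$ and fixed exponents. Constants written $C_R$ may also depend on $R$. Since $K\ge r\ge1/\delta_p$, both $K$ and $r$ may be assumed large.

### A.1 Kernel estimates and cutoffs

The density of $B$ is

$$
\pi_K(b)=c_Kb^{-1/2}(1-2b/K)_+^{(K-3)/2},\qquad c_K\to\pi^{-1/2}.
$$

It is decreasing, at most $Cb^{-1/2}e^{-b/2}$, and at least $cb^{-1/2}$ on any fixed bounded interval. Hence

$$
|\phi^{(j)}(u)|\asymp(1+u)^{-j-1/2}. \tag{5}
$$

For fixed $\tau\geq 1$ and $b\le K/4$, we have $\pi_K(b)\le C(1+b^{-1/2})\pi_K(b+\tau)$. Splitting at $B=K/4$ gives, for $\epsilon>0$ and $0<\theta<1$,

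$$
\mathbb E\Big[(1+B)^j\min\big\{1,(\epsilon/\pi_K(B+\tau))^\theta\big\}\Big]\le C(\epsilon^\theta+e^{-K/10}). \tag{6}
$$

For a signed measure $\nu$, let $\mathbf m_n(b)=\int x^{\otimes n}e^{-b|x|^2}d\nu$. Expanding $e^{2bx^\top y}$ gives

$$
\|\nu\|_b^2:=\iint e^{-b|x-y|^2}d\nu\,d\nu=\sum_n\frac{(2b)^n}{n!}|\mathbf m_n(b)|^2,
\qquad \int_0^b\|\nu\|_t^2\,dt\le\frac{\|\nu\|^2}{\pi_K(b)}. \tag{7}
$$

The inequality follows from $\|\nu\|^2=\mathbb E\|\nu\|_B^2$.

Fix a smooth probability density $\varpi$ supported in $[1,2]$, and put $\zeta=1-\int\varpi(t)e^{-t\sigma}dt$. As a function of $\sigma\ge-s_0$, it is bounded and increasing, has a simple zero at $0$, and tends to $1$. Moreover,

$$
1-\zeta^{2j}=\int\varpi_j(t)e^{-t|x|^2}dt,
$$

where $\varpi_j$ is smooth and supported in $[1,4j]$. The standard moment bound for Gaussian quadratic forms is $\int|\sigma|^n\,dQ\le C\|S\|_F^n$. Together with (7), it gives

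$$
\int(1+|x|)^5\zeta^{2j}dQ\le Cr^{-j},\qquad \int\zeta^{2j}dP\le C(\sqrt L+r^{-j}). \tag{8}
$$

From now on, $\Theta=\zeta^{2p+2}$, $\chi=1-\Theta$ and $\tau=4p+4$.

**Lemma 8 (Localized Tests).** *Let $\nu$ have total variation at most $2$. For unit vectors $e_1,\dots,e_j$, $h\in[0,1]$, $b\ge0$ and $y\in\mathbb R^K$,*

$$
\Big|\int\chi(x)|x|^{2i}\prod_{l\le j}(e_l^\top x)\,e^{-b|hx-y|^2}d\nu(x)\Big|
\le Ce^{-b|y|^2/(2b+1)}\min\Big\{1,\frac{\|\nu\|}{\pi_K(b+\tau)^{1/2}}\Big\}.
$$

*Proof.* Integration by parts gives $\chi(x)|x|^{2i}=\int\varpi_{p+1}^{(i)}(t)e^{-t|x|^2}dt$. For $w\in\mathbb C^K$, (7) and Cauchy–Schwarz give

$$
\Big|\int e^{2w^\top x-t'|x|^2}d\nu\Big|\le e^{|w|^2/t'}\|\nu\|_{t'} .
$$

Take $t'=t+h^2b$ and $w=hby+\sum_l\xi_le_l$ with $|\xi_l|=1$. Cauchy's formula in the $\xi_l$ produces the linear factors. Since $t\ge1$,

$$
\frac{|w|^2}{t'}-b|y|^2\le\frac{h^2b^2|y|^2}{h^2b+1/2}+2j^2-b|y|^2\le2j^2-\frac{b|y|^2}{2b+1}.
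$$

Integrate over $t\in[1,\tau]$, using either (7) or $\|\nu\|_{t'}\le2$. $\square$

### A.2 Proof of Lemma 3

On the convex cone $\mathcal C=\{b_1,b_2\ge0,\ b_3^2\le b_1b_2\}$, define

$$
\Gamma(b_1,b_2,b_3)=\iint e^{-b_1|x|^2-b_2|y|^2+2b_3x^\top y}d\nu\,d\nu .
$$

The exponent is nonpositive, so every derivative of $\Gamma$ is bounded by moments of $|\nu|$. The expansion behind (7) gives $|\Gamma|\le\|\nu\|_{b_1}\|\nu\|_{b_2}$.

Let $\Omega=\mathcal C\cap\{b_1,b_2\le1\}$. The $L^1$ norm of $\Gamma$ on $(b,b,b)+\Omega$ is at most $\epsilon=2\|\nu\|^2/\pi_K(b+1)$. Take the Taylor polynomial of degree $J-1$ on $(b,b,b)+h\Omega$, with $h\le1$. By equivalence of norms on polynomials in three variables, each derivative of order $n<J$ satisfies

$$
h^n|\partial^n\Gamma(b,b,b)|\le C(h^{-3}\epsilon+h^J).
$$

When $\epsilon\le1$, choose $h=\epsilon^{1/(J+3)}$ with $J$ large. In all cases we obtain

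$$
E_{i,l}(b):=\iint|x|^{2i}|y|^{2i}(x^\top y)^le^{-b|x-y|^2}d\nu\,d\nu\le C\min\{1,\epsilon^\theta\}.
$$

Let $\Psi_b$ be a feature map of $e^{-b|x-y|^2}$. Then $E_{i,l}$ is the squared norm of $\int|x|^{2i}x^{\otimes l}\otimes\Psi_b(x)\,d\nu$. The monomial $|x|^{2i}|y|^{2j}(x^\top y)^l$ therefore contributes at most $(E_{i,l}E_{j,l})^{1/2}$.

With an extra factor $x^\top Sy$, the bound is $\|S\|(E_{i,l+1}E_{j,l+1})^{1/2}$. With an extra factor $x^\top Sx=\langle S,x\otimes x\rangle$, it is $\|S\|_F(E_{i,l+2}E_{j,l})^{1/2}$. The factor $y^\top Sy$ is symmetric to this one. Average over $B$ using (6). $\square$

### A.3 Proof of Lemma 4

We prove

$$
\int(1+|y|^2)\,\Theta\,dP\le C\sqrt\Lambda, \tag{9}
$$

which suffices because $\Theta\to1$ at infinity. Let $x$ be an embedding of maximal norm $t=|x|$. By (8), we may assume that $t$ exceeds a large constant. For a parameter $\xi$, define

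$$
j(y)=\big(\xi t^2K^{-1}\Delta_x-x^\top\nabla_x\big)k(x,y)
=\xi t^2\big(2\phi'+4u\phi''/K\big)-2\phi'\,x^\top(x-y).
$$

**Shape of $j$.** Write $y=tw$, $w_1=x^\top w/t$ and $d^2=1-2w_1+|w|^2$. Then $t\,j(tw)$ is a function $J$ of the two variables $(w_1,|w|^2)$.

The formula for $\pi_K$ shows that $t\phi(t^2u)\to u^{-1/2}$ as $K,t\to\infty$, locally uniformly on $(0,\infty)$ with all derivatives. Hence $J\to(1-\xi-w_1)d^{-3}$ smoothly on compact subsets of $\{d>0\}$. The $w_1$-derivative of the limit at the origin is $2-3\xi$. We can therefore choose $\xi=2/3+o(1)$ so that $\nabla j(0)=0$ exactly.

The limit is then

$$
J_\infty=(\tfrac13-w_1)d^{-3}=\tfrac13-\tfrac12|w|^2-\tfrac12w_1^2+O(|w|^3).
$$

Since $1-w_1\le d$, we have $J_\infty\le(d-\frac23)d^{-3}\le\frac13$, with equality throughout only at $w=0$. On $d\le1/2$, (5) gives

$$
j\le2t^2|\phi'|\,\big[d-\xi(1-C/K)\big]\le0 .
$$

Consequently, $\psi(y)=t^3(j(0)-j(y))$ satisfies

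$$
\psi(y)\ge c|y|^2\ \text{ for }|y|\le t,\qquad |\psi(y)|\le C(1+|y|)^5\ \text{ for all }y,
$$

and $t^3j(0)\ge t^2/4$. The upper bound uses Taylor's theorem for $|y|\le t/2$ and $|j|\le Ct^2$ elsewhere.

**Stability.** Let $\mu'=\mu-\delta_x/N$. Since $j(x)=-\xi t^2$, stability at $x$ and (1) give

$$
\int j\,d\mu'\ge2\omega(1-\xi)t^2-\frac\omega4(\xi t^2+t)\ge0 .
$$

The measure $\mu'$ has mass $-1/N$, so $\int\psi\,d\mu'\le-t^2/(4N)$. Splitting $1=\Theta+\chi$ yields

$$
\int\Theta\psi\,d(P-\delta_x/N)+\frac{t^2}{4N}\le\int\Theta\psi\,dQ-\int\chi\psi\,d\mu+\frac{\chi(x)\psi(x)}N .
$$

The left side is at least $c\int|y|^2\Theta\,dP$. The first and last terms on the right are at most $C\sqrt\Lambda$, by (8) and $|\chi(x)|\le Ce^{-t^2}$.

**The localized term.** We have $\psi(y)=-t^3\int_0^1(1-h)\,\partial_h^2j(hy)\,dh$. With $\mathsf x=\sqrt Bx$ and $\mathsf y=h\sqrt By$,

$$
j(hy)=\mathbb E\Big[\big\{2(1-\xi)|\mathsf x|^2-2\mathsf x^\top\mathsf y+4\xi K^{-1}|\mathsf x|^2|\mathsf x-\mathsf y|^2\big\}e^{-|\mathsf x-\mathsf y|^2}\Big].
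$$

Two derivatives in $h$ produce $Be^{-B|hy-x|^2}$ times a polynomial in $h,\sqrt B,\sqrt Bt,x^\top y/t,|y|^2$ with bounded coefficients. Lemma 8 gives

$$
\Big|\int\chi\psi\,d\mu\Big|\le Ct^3\,\mathbb E\Big[B(1+Bt^2)^Ce^{-Bt^2/(2B+1)}\min\Big\{1,\frac{\sqrt L}{\pi_K(B+\tau)^{1/2}}\Big\}\Big].
$$

The range $B\le1$ contributes at most $C\sqrt L$, by the substitution $b\mapsto b/t^2$. On $B>1$, the factor $e^{-t^2/3}$ absorbs all powers of $t$, and (6) bounds the contribution by $C(\sqrt L+e^{-K/10})$. Since $K\ge r$, this proves (9). $\square$

### A.4 Proof of Theorem 1

Fix $R\ge R_0$, to be chosen before $c$. Let $P_R$ be the restriction of $P$ to $\{|x|\le R\}$, and let $m$ be the omitted mass. Lemma 4 gives $m\le C\sqrt\Lambda/R^2$.

The measure $\nu=P_R-(1-m)Q$ has mass zero, and its moments are bounded in terms of $R$. Also

$$
\mu=\nu+(P-P_R)-mQ,\qquad \|\mu-\nu\|\le2m,\qquad \|\nu\|\le C\sqrt\Lambda .
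$$

**Effect of the omitted mass.** Set $I(y)=\int\mathcal A_xk(x,y)\,d\nu(x)$. We claim that, with $C$ independent of $R$,

$$
-C(1+|y|)^2\sqrt\Lambda\le I(y)\le C\sqrt\Lambda. \tag{10}
$$

Split the integral using $1=\chi+\Theta$. After diagonalizing $S$, the function $\chi(x)\mathcal A_xe^{-B|x-y|^2}$ is a combination of the integrands in Lemma 8. The absolute values of its coefficients sum to at most $C(1+B+B|y|)^2$. Since

$$
(B|y|)^2e^{-B|y|^2/(2B+1)}\le C(1+B)^2,
$$

(6) bounds the $\chi$ part by $C\sqrt\Lambda$ in absolute value.

For the $\Theta$ part, (3) and (5) give $|A_1|\le C\|S\|(1+|x|)^4$. This is at most $1$ on $|x|\le R$ once $c$ is small. They also give

$$
|A_0|\le\frac{C(1+|x|)^4}{1+u}\le C(1+|x|)^2(1+|y|)^2 .
$$

Moreover, $\alpha\asymp(1+|x|)^4$ and $|vx|\le C(1+|x|)^3$. Thus $A_0>0$ requires $1+|x|\le C\sqrt u$, and in that case

$$
A_0\le\frac{C(1+|x|)^3}{1+u}\le C(1+|x|).
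$$

Use (9) for $P_R$ and (8) for $Q$ to obtain (10).

**Upper bound.** Stein's identity and (10) give

$$
\int\mathcal Af\,dP_R=\int\mathcal Af\,d\nu=\int I\,d\mu\le\iint(A_0+A_1)\,d\nu\,d\nu+Cm\sqrt\Lambda .
$$

Apply Proposition 2, and apply Lemma 3 with $\theta=1-1/(8p+8)$. Since $\Lambda\ge r^{-2p-2}$, we have $\Lambda^\theta\le r^{1/4}\Lambda$ and $e^{-K/10}\le C\Lambda$. Using $\|\nu\|^2\ge L/2-4m^2$, we obtain

$$
\int\mathcal Af\,dP_R\le-\frac L4+\big(CR^{-2}+C_Rr^{-1/4}\big)\Lambda. \tag{11}
$$

**Lower bound.** At an embedding with $|x|\le R$, stability gives

$$
|\nabla f|\le C_R\,\omega,\qquad H:=\nabla^2f+(N^{-1}+3\omega)I\succeq0 .
$$

The reproducing property gives $\|\nabla^2f\|\le(12\,\mathbb EB^2)^{1/2}\sqrt L$, so $\|H\|\le C\sqrt\Lambda$. Positivity of $S$ and $H$ gives

$$
\|SH\|^2\le\|S\|\,\|H\|\operatorname{tr}(SH),\qquad \operatorname{tr}(SH)\ge\|S\|\,\|H\|/\kappa .
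$$

By Young's inequality and $\alpha\ge1$,

$$
\alpha\operatorname{tr}(SH)+\gamma\,x^\top SHx
\ge\|S\|\,\|H\|\Big(\frac1{2\kappa}-C_R\sigma^2\Big)
\ge-C_R\,\delta_p\sqrt\Lambda\,\sigma^{2p}.
$$

For the last step, the bracket is negative only when $2C_R\kappa\sigma^2>1$, and $\|S\|\kappa^{p-1}=s_0\delta_p$. On the ball, $\sigma^{2p}\le C_R\zeta^{2p}$. Hence (3) and (8) give

$$
\int\mathcal Af\,dP_R\ge-C_R(N^{-1}+\omega)-C_R\,\delta_p\sqrt\Lambda\,(\sqrt L+r^{-p}). \tag{12}
$$

**Conclusion.** Combining (11) and (12), and using Young's inequality again,

$$
\frac L4\le\Big(\frac1{32}+CR^{-2}+C_Rr^{-1/4}+C_R\delta_p\Big)\Lambda+C_R(N^{-1}+\omega+\varepsilon_p).
$$

Choose $R$, and then $c$, so that the bracket is at most $1/8$. Since $r^{-2p-2}\le\varepsilon_p$, we get $\Lambda\le C(N^{-1}+\omega+\varepsilon_p)$.

For the covariance, (7) gives $\|\int\chi\,xx^\top d\mu\|_F\le C\sqrt L$. Equations (8) and (9) give $\|\int\Theta\,xx^\top d\mu\|_F\le C\sqrt\Lambda$. Rescaling proves (2).

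**Optimality.** Suppose $N\varepsilon_p\le1$, so that $N\le r^{2p+2}$. Consider any configuration. We may assume that $L$ is below a small constant. By (8), at least half of the embeddings then have $|\sigma|\le s_0/2$.

Take the even degree $n=4p+6$ and $b\in[1,2]$. Every term in the double sum for $|\mathbf m_n^P(b)|^2$ is nonnegative, so the diagonal gives $|\mathbf m_n^P(b)|^2\ge c'/N$. For independent $Y,Y'\sim Q$,

$$
|\mathbf m_n^Q(b)|^2\le\mathbb E(Y^\top Y')^n\le C\|S\|_F^n\le Cr^{-2p-3}\le\frac C{rN}.
$$

For large $r$, (7) now gives $L\ge c/N$. $\square$

### A.5 Proof of Theorem 5

Every $\widehat F$ has Hessian norm at most $2K+2$ and uniformly bounded third derivatives. Each step is therefore a diffeomorphism. The gradient of the SIGReg term in one embedding has norm at most $2\sqrt K$. For $\omega>0$, each $|x_n|$ thus stays below the larger of its initial value and $\sqrt K/\omega$.

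We use the following case of Theorem 2.1 of Tadić (2009). Let $F$ be real analytic, $\eta_l\to0$ and $\sum\eta_l=\infty$. Suppose $\sum_l\eta_l(\sum_{j<l}\eta_j)^q\xi_l$ converges almost surely for some $q>1$. Then $X_{l+1}=X_l-\eta_l(\nabla F(X_l)+\xi_l)$ converges to a stationary point almost surely on the event that it is bounded.

Here $F$ is analytic and the $\xi_l$ are bounded martingale differences. The series converges for $q$ near $1$ because $s>3/4$. It remains to exclude strict saddles. We argue pathwise, in the manner of Lee et al. (2016) and Qiu et al. (2026).

Let $X_*$ be a strict saddle with Hessian $H$, and let $\lambda$ be the smallest modulus of a negative eigenvalue of $H$. Choose a closed ball $U$ around $X_*$ on which every $\nabla^2\widehat F$ varies by at most $\lambda/10$. The interiors of countably many such balls cover all strict saddles. Almost surely,

$$
Y_l=\sum_{j\ge l}\eta_j\big(\nabla^2\widehat F_j(X_*)-H\big)\to0 .
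$$

Fix such a sequence of batches. Let $X_l,X_l'$ be two trajectories that remain in $U$, and put $d_l=(I-Y_l)(X_l-X_l')$. For $l$ beyond a threshold that does not depend on the trajectories, substitution gives

$$
d_{l+1}=\big(I-\eta_l(H+R_l)\big)d_l,\qquad \|R_l\|\le\lambda/5 .
$$

Let $V_l=|d_l^-|^2-|d_l^+|^2$, using the negative and nonnegative spectral subspaces of $H$. If $V_l>0$ and $l$ is large, then

$$
V_{l+1}-V_l\ge\eta_l\big(\lambda-\tfrac25\lambda-O(\eta_l)\big)|d_l|^2\ge\tfrac12\eta_l\lambda V_l .
$$

This forces $V_l\to\infty$, which is impossible in $U$.

So the closed set of time-$l$ states that remain in $U$ meets each line parallel to $(I-Y_l)^{-1}e$ at most once, where $e$ is a negative eigenvector of $H$. That set is null by Fubini's theorem, and so is its preimage at time zero. A countable union over $U$ and $l$ shows that the limit almost surely has $\nabla^2F\succeq0$. It is therefore $\omega$-stable, and Theorem 1 applies. $\square$

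### A.6 Proof of Theorem 6

View the kernels as functions of $x-y$, so that $\hat k(x)=M^{-1}\sum_me^{-K(a_m^\top x)^2/2}$. Fix $x$ and a unit vector $e$, and consider

$$
e^\top\nabla\hat k(x),\qquad e^\top\nabla^2\hat k(x)\,e,\qquad \frac KM\sum_m(a_m^\top e)^2 .
$$

Each is an average of IID variables with bounded subexponential norm, and each is $CK^{3/2}$-Lipschitz in $(x,e)$. Apply Bernstein's inequality on a net of size $\exp(CK\log(K/\omega))$. With probability at least $1-e^{-K}$, both of the following hold:

- $(K/M)\sum_ma_ma_m^\top\preceq2I$.
- The gradient and Hessian of $\hat k-k$ have norm at most $\omega/100$ on $|x|\le C'/\omega$, where $C'$ is a large fixed constant.

The first property gives $|\nabla\hat k|\le1$ and $\|\nabla^2\hat k\|\le2$ everywhere. Thus $|\nabla_n\widehat F|\le\omega/8$ forces $|x_n|\le2/\omega$.

The derivatives of $\widehat F-F$ in $x_n$ are integrals of the derivatives of $(\hat k-k)(x_n-y)$ against $\mu-\delta_{x_n}/N$. The region $|x_n-y|>C'/\omega$ contains no embedding and has $Q$-mass at most $s_0\omega^2/(C'-2)^2$. Both derivatives therefore have norm at most $\omega/8$. The configuration is $\omega$-stable, which proves part 1.

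For part 2, we use the following result of Jin et al. (2021). Suppose $g$ has a $b_1$-Lipschitz gradient and a $b_2$-Lipschitz Hessian. With high probability, perturbed gradient descent visits a point with $|\nabla g|\le\epsilon$ and $\nabla^2g\succeq-\sqrt{b_2\epsilon}\,I$ within $\widetilde O(b_1(g(X_0)-\inf g)/\epsilon^2)$ steps. The hidden factors are polylogarithmic in the dimension, these parameters and the inverse failure probability.

For $g=\widehat F\ge0$, the first property above gives $b_1\le C$ and $b_2\le C\sqrt K$. Taking $\epsilon$ to be a small multiple of $\omega^2/\sqrt K$ completes the proof. $\square$
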